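# The Worst-Case Closed Gap of Linear and Semidefinite Relaxations of a Single Constrained 0-1 MIP Set with a Bipartite Conflict Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Doostmohammadi and de Souza derived valid inequalities for the intersection of a constraint $s+c\sum_{i\in N_1}x_i\ge d$ with a vertex packing set. This paper bounds what further strengthening can achieve in the worst case. Let $k=\lceil d/c\rceil$ lie between an absolute constant and $n/2$. A bipartite conflict graph on $n$ nodes and a family of objective functions are constructed with the following property. Every linear or semidefinite extended formulation of size $m$, fixed before the objective, closes on average at most a fraction $m\binom nk^{-\gamma}$ of the gap left by the mixed integer rounding inequality and the vertex packing polytope. Here $\gamma>0$ is an absolute constant. The bound persists when the four families of inequalities tested by those authors are added free of charge. Since size $O(n^3\binom nk)$ suffices to close the whole gap for every bipartite graph, the bound is best possible up to the value of $\gamma$. The proof also gives a new lower bound on the positive semidefinite rank of shifted matching matrices with odd sets of prescribed size.

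*Keywords:* mixed integer programming; conflict graph; integrality gap; extended formulation; positive semidefinite rank

## 1. Introduction

A family of valid inequalities is usually judged by the fraction of the integrality gap that it closes. When the convex hull is unknown, one may hope that a formulation of moderate size still closes a fixed fraction of the gap for every objective. This paper shows that the hope fails for the intersection of a simple mixed integer set with a vertex packing set, even when both sets have short linear descriptions.

Consider a conflict graph $G=(N,E)$ with $n$ nodes, a partition $N=N_0\cup N_1$ and numbers $0<c\le d$. Write $x(S)=\sum_{i\in S}x_i$. The set $X$ consists of the points $(s,x)$ with

$$s+c\,x(N_1)\ge d,\tag{1}$$
$$x_i+x_j\le1,\quad\{i,j\}\in E,\tag{2}$$
$$x\in\{0,1\}^N,\quad s\ge0.\tag{3}$$

Let $P=\operatorname{conv}(X)$, $k=\lceil d/c\rceil$ and $r=d-c(k-1)$. Without (2), and for $|N_1|\ge k$, the convex hull $P_{SMI}$ is obtained by adding to the linear relaxation the mixed integer rounding (MIR) inequality [16]

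$$s+r\,x(N_1)\ge rk.\tag{4}$$

The vertex packing polytope of $G$ is denoted by $P_{VP}$. For bipartite $G$ it is described by (2) and $0\le x\le 1$.

Agra, Doostmohammadi and de Souza [1] studied $X$ as a relaxation of inventory routing problems. They introduced several families of inequalities that cut into $P_{VP}\cap P_{SMI}$, including the conflict MIR inequalities, and tested four of them. Together with known cuts, these closed on average about 95% and 98% of the gap on two sets of random instances. A complete description of $P$ was left open.

For bipartite $G$, enumerating the subsets of $N_1$ with at most $k$ elements gives an exact formulation. The main result, Theorem 2.1, shows that for large $k\le n/2$ and suitable bipartite graphs this enumeration is essentially unavoidable. Closing even a fraction $\binom nk^{-\gamma/2}$ of the gap left by $P_{VP}\cap P_{SMI}$, for every objective, requires size $\binom nk^{\gamma/2}$. Additional variables and semidefinite constraints are allowed.

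Gajarský et al. [8] proved a bound $n^{\Omega(\sqrt k)}$ for exact linear formulations of independent sets of size $k$ in general graphs. The results closest to the present one, however, concern the matrix with entries $|\delta(U)\cap M|-\theta$. Here $U$ is an odd set of vertices of the complete graph on $n$ vertices, $\delta(U)$ is its cut, and $M$ is a perfect matching. The shift $\theta$ corresponds to the closed gap, and $|U|$ corresponds to $k$.

| Reference | Rank | Odd sets | Shift $\theta$ | Lower bound |
|---|---|---|---|---|
| Rothvoss [17] | nonnegative | all | $1$ | $2^{\Omega(n)}$ |
| Braun and Pokutta [6] | nonnegative | all | fixed | $2^{\Omega(n)}$ |
| Sinha [19] | nonnegative | size at most $k$ | one constant | $\binom nk^{\Omega(1)}$ |
| OpenAI [13] | semidefinite | all | fixed | $2^{\Omega(n)}$ |
| Corollary 5.1 | semidefinite | size $k$, $k_0\le k\le n/2$ | any in $(0,1]$ | $\theta\binom nk^{\gamma}$ |

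The proof follows the scheme of Lee et al. [12], in which a semidefinite factor is approximated by a square of low degree. Kothari and Lin [11] and Pelleriti and Pokutta [14] obtained exponential bounds for other problems by first smoothing the factor. The parity functional of Grigoriev [10] on an expander was applied to matchings in [13], as described in [14]. No novelty is claimed for this scheme, or for taking square roots of averaged factors. The additional ingredient is Proposition 4.2. It uses a Schatten norm with exponent close to one to obtain a single representation for all the small sets $U$ under consideration.

The remainder is organized in five sections. Section 2 recalls the inequalities of [1] and states the upper and lower bounds. The hard instances are built in Section 3, and the representation result is proved in Section 4. Section 5 completes the proof and gives two applications. Section 6 concludes.

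## 2. Basic polyhedral results

For $S\subseteq N$, let $N_1(S)$ be the set of nodes of $N_1$ with a neighbor in $S$, and let $\alpha(S)$ be the independence number of the subgraph induced by $S$. Put $R=P_{VP}\cap P_{SMI}$, regarded as a set of points $(s,x)$.

The four families tested in [1] are as follows. For a clique $S$ and $T\subseteq N_1\setminus S$, with $p_i=\alpha(N_1\setminus(N_1(i)\cup T))$,

$$s+c\,x(T)\ge\sum_{i\in S}(d-p_ic)^+x_i.\tag{lift 1}$$

Next, let $S\subseteq N_0$ and $T\subseteq N_1$ satisfy

$$\alpha(T\setminus N_1(\bar S))\le k-|\bar S|\quad\text{for every nonempty independent }\bar S\subseteq S.\tag{5}$$

Then

$$s+r\,x(N_1\setminus T)\ge r\,x(S),\tag{lift 2}$$
$$s+c\,x(N_1\setminus T)+c-r\ge c\,x(S).\tag{residual 2}$$

If (5) holds with $\lfloor d/c\rfloor$ in place of $k$, then also

$$s+c\,x(N_1\setminus T)+r\,x(T)\ge rk+(c-r)\,x(S).\tag{cMIR 1}$$

Validity is proved in [1, Propositions 3.1, 3.3, 3.6 and 3.8], where only nonempty sets $\bar S$ are used in the proofs. Let $R^+$ be obtained by adding all these inequalities to $R$.

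A set $Q$ has a *formulation of size* $m\ge1$ if

$$Q=\{(s,x):\ \Lambda(s,x,w)\succeq0\text{ for some }w\text{ with }(s,x,w)\in\mathcal A\},$$

where $\mathcal A$ is an affine subspace and $\Lambda$ is an affine map into the symmetric matrices of order $m$. A linear extended formulation with $m$ inequalities is the case of diagonal $\Lambda$.

Let $\operatorname{val}(Q,\varphi)$ be the infimum of an affine function $\varphi$ over $Q$. For $Q\supseteq P$ and $\operatorname{val}(P,\varphi)>\operatorname{val}(R,\varphi)$, the *closed gap* is

$$\operatorname{cg}(Q,\varphi)=\frac{\operatorname{val}(Q\cap R^+,\varphi)-\operatorname{val}(R,\varphi)}{\operatorname{val}(P,\varphi)-\operatorname{val}(R,\varphi)}\in[0,1].$$

Thus the four families contribute to the closed gap but not to the size. If $G$ is bipartite and $d/c$ is an integer, then $R$ is the ordinary linear relaxation, which is the baseline used in [1].

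**Proposition 2.1.** *If $G$ is bipartite and $k\le n/2$, then $P$ has a linear extended formulation of size $O(n^3\binom nk)$.*

*Proof.* For each independent set $I\subseteq N_1$ with $|I|\le k$, let

$$P_I=\{(s,x):x\in P_{VP},\ x_i=1\ (i\in I),\ s\ge(d-c|I|)^+\}.$$

This is the product of a half-line with a face of $P_{VP}$, and its points with integral $x$ belong to $X$. Hence $P_I\subseteq P$. Every point of $X$ lies in some $P_I$. There are at most $(k+1)\binom nk$ such polyhedra. Each has $O(n^2)$ inequalities, and all have the same recession cone. The disjunctive formulation of Balas [3] gives the result. $\square$

**Theorem 2.1.** *There are absolute constants $\gamma>0$ and $k_0$ with the following property. Let $k=\lceil d/c\rceil$ satisfy $k_0\le k\le n/2$. Then there exist*

- *a bipartite graph $G$ on $n$ nodes, with sides $N_0$ and $N_1$, in which each node of $N_0$ has at most two neighbors, and*
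- *a finite family $\Phi$ of objective functions, each with $\operatorname{val}(P,\varphi)>\operatorname{val}(R,\varphi)$,*

*such that every $Q\supseteq P$ with a formulation of size $m$ satisfies*

$$\frac1{|\Phi|}\sum_{\varphi\in\Phi}\operatorname{cg}(Q,\varphi)\le m\binom nk^{-\gamma}.$$

The proof is completed in Section 5. The obstruction is one of parity, and it already appears on nine nodes.

**Example 2.1.** Let $c=1$ and $d=3$. Let $G$ consist of three disjoint paths on three nodes, with the middle nodes in $N_0$ and the end nodes in $N_1$. Consider $\varphi=s-x(N_0)$. Each middle node blocks two end nodes, so $\operatorname{val}(P,\varphi)=-1$. On $R$ one has $2x(N_0)\le6-x(N_1)\le3+s$, and hence $\varphi\ge-3/2$. This value is attained at $s=0$, $x\equiv1/2$.

That point belongs to $R^+$. Indeed, (5) forces $|S|+|T|\le6$, which gives (lift 2) and (residual 2), while (cMIR 1) reduces to (1). In (lift 1), the coefficients on the right add up to at most $(|T|-3)^++\min\{3,|T|\}=|T|$. So the four families close none of the gap.

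Here the single inequality $s\ge x(N_0)-1$ closes the gap. In the next section the pairing of the nodes is placed in the objective, so that one formulation must serve many pairings.

## 3. A family of hard instances

### 3.1. Conflict graph and objective functions

By a theorem of Bollobás [5], there is $\eta>0$ such that, for every sufficiently large even $\nu$, some simple cubic graph $\Gamma$ on $\nu$ vertices satisfies

$$|\delta(U)|\ge\eta|U|\quad\text{whenever }|U|\le\nu/2.\tag{6}$$

Let $K\le k$ be sufficiently large with $K\equiv3\pmod 6$, and take such a graph with $\nu=2K/3$. Number its edges $1,\dots,K$. Note that $K$ is odd.

Let $H$ be the set of pairs $\{i,j\}$ of edges of $\Gamma$ that share a vertex. Then $|H|=2K$, and each $i$ belongs to four pairs. A *matching of $H$* is a set of disjoint pairs of $H$.

Let $\ell$ be a positive integer and put $q=16\ell^2$. The values of $K$ and $\ell$ are fixed in Section 5. The conflict graph is defined as follows.

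- The set $N_1$ is the disjoint union of sets $V_1,\dots,V_K$ of size $q$ and a set $V_0$ of size $k-K$. Write $V=V_1\cup\dots\cup V_K$.
- For $e=\{i,j\}\in H$ with $i<j$, let $\Omega_e=V_i\times V_j$. For each $(u,v)\in\Omega_e$, the set $N_0$ has a node $uv$ adjacent to $u$ and $v$.
- Isolated nodes are added to $N_0$ to reach $n$ nodes.

This is possible provided that

$$k+3Kq^2\le n.\tag{7}$$

A *list system* is a tuple $a=(a_e)_{e\in H}$ with $a_e\in\Omega_e^\ell$. It contains $4\ell$ occurrences of nodes of each $V_i$, $1\le i\le K$. It is *proper* if no node occurs twice. In a uniformly random list system these occurrences are independent and uniform, so the probability $\pi$ of being proper satisfies

$$\pi\ge\Big(1-\tbinom{4\ell}2/q\Big)^K\ge2^{-K}.\tag{8}$$

For proper $a$, let $M_a$ be the set of pairs in its lists, and let $V_a\subseteq V$ be the set of nodes that they cover. Define

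$$\varphi_a(s,x)=\sum_{(u,v)\in M_a}(2-2x_{uv}-x_u-x_v)+x(V\setminus V_a)+\sum_{u\in V_0}(1-x_u)+\Big(\frac{2s}r+x(N_1)-k\Big).\tag{9}$$

The family $\Phi$ is indexed by the proper list systems. Up to an additive constant, $\varphi_a/2$ equals $s/r+x(V\setminus V_a)-\sum_{(u,v)\in M_a}x_{uv}$. The costs therefore have the same signs as in the experiments of [1].

For $y\in V_1\times\dots\times V_K$, put $I(y)=\{y_1,\dots,y_K\}\cup V_0$. Let $x^y$ be the incidence vector of $I(y)$ together with all nodes of $N_0$ that have no neighbor in $I(y)$. Since $x^y(N_1)=k$, the point $(0,x^y)$ belongs to $X$.

**Proposition 3.1.** *For every proper $a$, one has $\operatorname{val}(R,\varphi_a)=0$ and $\operatorname{val}(P,\varphi_a)\ge1$. Moreover, $\varphi_a(0,x^y)$ equals*

$$h(a,y)=K-2\,\big|\{e=\{i,j\}\in H:(y_i,y_j)\text{ occurs in }a_e\}\big|.$$

*Proof.* Every term of (9) is nonnegative on $R$. By (4) and $s\ge0$, the last term is at least $|x(N_1)-k|$. All terms vanish at the following point of $R$: take $s=0$, $x_u=1$ on $V_0$, $x_u=1/(4\ell)$ on $V_a$, $x_{uv}=1-1/(4\ell)$ on $M_a$, and zero elsewhere.

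Suppose that $\varphi_a<1$ at a point of $X$. By integrality, $x(N_1)=k$ and the first three terms vanish. Then $x_u=x_v$ on $M_a$, $x=0$ on $V\setminus V_a$, and $x=1$ on $V_0$. It follows that $x(V)$ is both even and equal to $K$, a contradiction.

At $(0,x^y)$ the last two terms vanish, and $2-2x_{uv}-x_u-x_v=|x_u-x_v|$. So $\varphi_a$ counts the nodes $y_i$ that $M_a$ does not pair with another $y_j$. $\square$

### 3.2. Slacks of the known inequalities

Let $\mathcal L_t$ be the cone of sums of nonnegative functions of $y$, each depending on at most $t$ coordinates. The cone $\mathcal L_3$ is generated by at most $(Kq)^3\le n^3$ indicator functions.

**Proposition 3.2.** *For every inequality defining $R^+$, the slack at $(0,x^y)$ belongs to $\mathcal L_3$ as a function of $y$.*

*Proof.* Write $x=x^y$. The slack of an edge inequality or of a bound depends on at most two coordinates. By Farkas' lemma, the slack of every inequality valid for $P_{VP}$ belongs to $\mathcal L_2$. The slacks of (1), (4) and $s\ge0$ are nonnegative constants.

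For (lift 1), let $S'=\{i\in S:d>p_ic\}$ and $T_i=N_1\setminus(N_1(i)\cup T)$. Since $N_1$ is independent, $p_i=|T_i|$. If $x_i=1$, then $x(T)=k-x(T_i)$. The slack is therefore

$$c\,(1-x(S'))\,x(T)+\sum_{i\in S'}x_i\Big(ck-d+c\sum_{j\in T_i}(1-x_j)\Big).$$

Each summand is a product of a member of $\mathcal L_2$ and a member of $\mathcal L_1$.

For the other families put $\sigma=k-x(S\cup T)$. Their slacks are $r\sigma$, $c\sigma+c-r$ and $(c-r)\sigma$. It suffices to show that (5) implies $\sigma\in\mathcal L_3$.

If $S=\emptyset$, then $\sigma=x(N_1\setminus T)\in\mathcal L_1$. Let $S\ne\emptyset$. By (5), every independent subset of $S\cup T$ that meets $S$ has at most $k$ nodes. If $|T|\le k$, then $\sigma\ge0$ is valid for $P_{VP}$, and the claim follows.

Otherwise (5), applied to a single node of $S$, gives $|T|=k+1$, because that node has at most two neighbors. Hence $T$ contains two nodes $u,v$ of the same $V_i$ with $i\ge1$, and $x_ux_v=0$. For $w\in\{u,v\}$, put $\sigma_w=k-x((S\cup T)\setminus\{w\})$. The inequality $\sigma_w\ge0$ is valid for $P_{VP}$. Consequently,

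$$\sigma=(1-x_u)\sigma_u+x_u\sigma_v\in\mathcal L_3.\qquad\square$$

### 3.3. A parity functional

Identify the orientations of $\Gamma$ with vectors $\omega\in\{-1,1\}^K$, and functions of $\omega$ with multilinear polynomials. At each vertex of in-degree two, pair the two entering edges. This gives a matching $\mu(\omega)$ of $H$.

For $F\subseteq H$, let $\mu_F(\omega)$ be the indicator of $F\subseteq\mu(\omega)$. It is either zero or the indicator of a subcube, and it has degree at most $3|F|$. Let $b_i(\omega)$ be the indicator that $i$ is not covered by $\mu(\omega)$.

Put $\beta=\eta/40$ and $D=\lfloor\beta K\rfloor$, with $K$ large enough that $D\ge1$. The following construction is due to Grigoriev [10]; see also Schoenebeck [18].

**Proposition 3.3.** *There is a linear functional $\Psi$ on the functions of $\omega$ such that*

(i) *$\Psi(1)=1$ and $|\Psi(\mu_F\mu_{F'})|\le1$ for all $F,F'\subseteq H$;*

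(ii) *$\Psi(g^2)\ge0$ whenever $\deg g\le3D$;*

(iii) *$\Psi(b_i)=\Psi(b_ib_j)=0$ for all $i,j$.*

*Proof.* Write $\omega^J=\prod_{i\in J}\omega_i$. For a vertex $v$ of $\Gamma$, let $\chi_v=(-1)^{\operatorname{indeg}(v)}$. Then $\chi_U=\prod_{v\in U}\chi_v$ equals $\omega^{\delta(U)}$ up to a fixed sign. Since $\Gamma$ is connected, distinct sets with fewer than $\nu/2$ vertices have distinct cuts. Set $\Psi(\chi_U)=1$ for these sets, and let $\Psi$ vanish on all other monomials.

The coefficients of the indicator of a subcube have absolute sum one. This gives (i).

By (6), a cut with at most $6D$ edges equals $\delta(U)$ for a set with $|U|\le6D/\eta<\nu/4$. Call two edge sets of size at most $3D$ equivalent if their symmetric difference is a cut. In a class with representative $J_0$, each monomial has the form $\omega^J=\pm\omega^{J_0}\chi_{U_J}$ with $|U_J|<\nu/4$. Hence $g$ is a sum, over the classes, of expressions $\omega^{J_0}\sum_Jg_J\chi_{U_J}$. Products from different classes have value zero under $\Psi$. Within a class, $\Psi(\chi_{U_J}\chi_{U_{J'}})=1$. Thus $\Psi(g^2)$ is the sum over the classes of $(\sum_Jg_J)^2$, which proves (ii).

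Let $|J|\le4$. Then $J$ is a cut if and only if $J\triangle\delta(v)$ is a cut. In that case $\omega^J=\pm\chi_U$ with $|U|<\nu/4$, and $|U\triangle\{v\}|<\nu/2$. Therefore $\Psi((1-\chi_v)g)=0$ whenever $\deg g\le4$. Finally,

$$b_i=\sum_{v\text{ an end of }i}\mathbf 1[i\text{ enters }v]\,\frac{1-\chi_v}2.$$

The indicator has degree one. Each summand depends on the three edges at $v$, so $\deg b_j\le3$ for all $j$. This proves (iii). $\square$

## 4. Averages of semidefinite factors

Fix $p=16/15$. Let $\|\cdot\|_p$ be the Schatten $p$-norm, that is, the $\ell_p$-norm of the singular values, and let $\|\cdot\|_2$ be the Frobenius norm. Two published inequalities are used. For square matrices of the same order, Ball, Carlen and Lieb [4] give

$$\|A\|_p^2+(p-1)\|B\|_p^2\le\tfrac12\big(\|A+B\|_p^2+\|A-B\|_p^2\big).\tag{10}$$

For $A,B\succeq0$, the inequality of Birman, Koplienko and Solomyak (see Ando [2]) gives

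$$\big\|(A^{1/2}-B^{1/2})^2\big\|_p\le\|A-B\|_p.\tag{11}$$

For a matrix-valued function $W$ on a finite probability space, put $\|W\|_{L_p}=(\mathbb E\|W\|_p^p)^{1/p}$. This is the Schatten norm of a block diagonal matrix with suitably scaled blocks, so it satisfies (10). Conditional expectations do not increase it.

The next proposition follows from the martingale argument of Pisier [15]. Put $\varepsilon=\sqrt{30/\ell}$.

**Proposition 4.1.** *Let $W$ be a square matrix depending on independent uniform elements $t_1,\dots,t_\ell$ of a finite set $\Omega$. Define*

$$W^0=\mathbb EW,\qquad W^\zeta=\frac1\ell\sum_{j=1}^\ell\mathbb E[W\mid t_j=\zeta]\quad(\zeta\in\Omega).$$

*Then, for uniform $\zeta\in\Omega$, one has $\mathbb E_\zeta\|W^\zeta-W^0\|_p\le\varepsilon\|W\|_{L_p}$.*

*Proof.* Let $W_j=\mathbb E[W\mid t_1,\dots,t_j]$. Apply (10), in the norm $L_p$, to $(W_j+W_{j-1})/2$ and $(W_j-W_{j-1})/2$. The first has conditional expectation $W_{j-1}$ given $t_1,\dots,t_{j-1}$, so its norm is at least $\|W_{j-1}\|_{L_p}$. Hence

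$$\tfrac{p-1}2\|W_j-W_{j-1}\|_{L_p}^2\le\|W_j\|_{L_p}^2-\|W_{j-1}\|_{L_p}^2.$$

Summing gives $\sum_j\|W_j-W_{j-1}\|_{L_p}^2\le30\|W\|_{L_p}^2$.

By independence, $\mathbb E[W_j-W_{j-1}\mid t_j]=\mathbb E[W\mid t_j]-W^0$. Therefore

$$\mathbb E_\zeta\|W^\zeta-W^0\|_p\le\frac1\ell\sum_j\|W_j-W_{j-1}\|_{L_p},$$

and the Cauchy–Schwarz inequality completes the proof. $\square$

A *state* is a tuple $\xi=(\xi_e)_{e\in H}$ with $\xi_e\in\Omega_e\cup\{0\}$. Its support is $\{e:\xi_e\ne0\}$. To *plant* $\xi$, draw a uniform list system. Then, independently for each $e$ in the support, overwrite a uniformly chosen entry of $a_e$ with $\xi_e$. For a function $A$ on list systems, let $A^\xi$ be its expectation under this distribution.

Put $\tau=8\ell^{-1/4}$.

**Proposition 4.2.** *Suppose that, for every list system $a$, the matrix $A(a)\succeq0$ has order $\rho$ and trace at most $\rho$. Then there are matrices $C_F(\xi_F)$ of a common size, indexed by $F\subseteq H$ and $\xi_F\in\prod_{e\in F}\Omega_e$, such that every state satisfies*

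$$A^\xi=C(\xi)^\top C(\xi),\qquad C(\xi)=\sum_{F\subseteq\operatorname{supp}\xi}C_F(\xi_F),\tag{12}$$

*and such that, for uniform $\xi_F$,*

$$\mathbb E\|C_F(\xi_F)\|_2^2\le4^K\rho^2\tau^{|F|}.\tag{13}$$

*Proof.* Number the elements of $H$ from $1$ to $2K$. Let $\mathbf e_\zeta$, for $\zeta\in\Omega_t\cup\{0\}$, be the unit vectors of $\mathbb R^{q^2+1}$. Define

$$\mathbf v(0)=\mathbf e_0,\qquad\mathbf v(\zeta)=\mathbf e_0+q\sqrt\varepsilon\,\mathbf e_\zeta\quad(\zeta\ne0),$$

and put $\mathbf v_t(\xi)=\mathbf v(\xi_t)\otimes\dots\otimes\mathbf v(\xi_1)\otimes I_\rho$.

Matrices $W_t(a_{t+1},\dots,a_{2K})\succeq0$ of order $(q^2+1)^t\rho$ are constructed with two properties.

(a) The expectation of $A$, when $\xi_1,\dots,\xi_t$ are planted in the first $t$ lists and the other lists are fixed, equals $\mathbf v_t(\xi)^\top W_t\,\mathbf v_t(\xi)$.

(b) $\|W_t\|_{L_p}\le2^t\rho$, where the remaining lists are uniform.

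Take $W_0=A$. Given $W_{t-1}$, fix $a_{t+1},\dots,a_{2K}$ and regard $W=W_{t-1}$ as a function of $a_t$. With the notation of Proposition 4.1, put $\Delta_\zeta=(W^\zeta)^{1/2}-(W^0)^{1/2}$. Form the block row

$$Z=\Big[\ (W^0)^{1/2}\ \Big|\ \big(\Delta_\zeta/(q\sqrt\varepsilon)\big)_{\zeta\in\Omega_t}\ \Big],$$

and define $W_t=Z^\top Z$. For every $\zeta\in\Omega_t\cup\{0\}$ one has $Z(\mathbf v(\zeta)\otimes I)=(W^\zeta)^{1/2}$. This gives (a).

The matrices $Z^\top Z$ and $ZZ^\top$ have the same nonzero eigenvalues. By (11) and Proposition 4.1,

$$\begin{aligned}\|W_t\|_p&=\big\|W^0+\varepsilon^{-1}\mathbb E_\zeta\Delta_\zeta^2\big\|_p\\&\le\|W^0\|_p+\varepsilon^{-1}\mathbb E_\zeta\|W^\zeta-W^0\|_p\le2\big(\mathbb E_{a_t}\|W\|_p^p\big)^{1/p}.\end{aligned}$$

Taking $p$th powers and averaging over the remaining lists gives (b).

The last matrix $W_*=W_{2K}$ is constant. Let $\mathbf e(\xi_F)$ be the tensor product with factor $\mathbf e_{\xi_e}$ for $e\in F$ and factor $\mathbf e_0$ otherwise. Set

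$$C_F(\xi_F)=(q\sqrt\varepsilon)^{|F|}\,W_*^{1/2}\,(\mathbf e(\xi_F)\otimes I_\rho).$$

Expanding $\mathbf v_{2K}(\xi)$ in (a) gives (12).

Let $\Pi_F=\sum_{\xi_F}\mathbf e(\xi_F)\mathbf e(\xi_F)^\top\otimes I_\rho$. This is an orthogonal projection of rank $q^{2|F|}\rho$. Since $1-1/p=1/16$, Hölder's inequality and (b) yield

$$\mathbb E\|C_F(\xi_F)\|_2^2=\varepsilon^{|F|}\operatorname{tr}(\Pi_FW_*)\le\varepsilon^{|F|}\big(q^{2|F|}\rho\big)^{1/16}4^K\rho.$$

As $\varepsilon q^{1/8}=\sqrt{60}\,\ell^{-1/4}\le\tau$, inequality (13) follows. $\square$

**Remark 4.1.** With $p=2$, the last step would give a factor of order $q/\sqrt\ell>1$ for each element of $F$. An exponent close to one reduces the cost of the dimension and retains the saving $\ell^{-1/2}$ of Proposition 4.1. This allows the planted values to be part of the state, so that $C_F$ depends on $\xi_F$ alone. That property is needed below, where the candidate pairs $(y_i,y_j)$ share coordinates.

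## 5. Integrality gap reduction

Choose a constant $\ell_0\ge2$ such that $2^8\tau^{\beta/2}\le\ell^{-\beta/10}$ for all $\ell\ge\ell_0$. In particular, $\tau\le1$ for these $\ell$.

**Proposition 5.1.** *Let $\ell\ge\ell_0$. Suppose that numbers $\theta(a)\ge0$ and matrices $A(a),B(y)\succeq0$ of order $\rho$ satisfy*

$$h(a,y)-\theta(a)=\operatorname{tr}(A(a)B(y))\tag{14}$$

*for all proper $a$ and all $y$. Then the average $\bar\theta$ of $\theta(a)$ over the proper list systems is at most $\rho^2\ell^{-\beta K/10}$.*

*Proof.* The factors are first rescaled, in the spirit of [7]. Restrict all matrices to the span of the ranges of the $A(a)$, which can only decrease $\rho$. This span is nonzero because $h(a,\cdot)$ is not constant. Choose $\bar A$ of maximum determinant in the convex hull of the $A(a)$. Replace $A(a)$ by $\bar A^{-1/2}A(a)\bar A^{-1/2}$ and $B(y)$ by $\bar A^{1/2}B(y)\bar A^{1/2}$.

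The identity now maximizes the determinant in that convex hull. Differentiating $\det((1-t)I+tA(a))$ at $t=0$ gives $\operatorname{tr}A(a)\le\rho$. Since $I$ is a convex combination of the $A(a)$, equation (14) gives $\operatorname{tr}B(y)\le K$. Put $A(a)=0$ for improper $a$, and apply Proposition 4.2.

Given $y$ and an orientation $\omega$, define the state $\xi(y,\omega)$ by $\xi_e=(y_i,y_j)$ for $e=\{i,j\}\in\mu(\omega)$, and $\xi_e=0$ otherwise. For uniform $y$, let

$$f(\omega)=\mathbb E_y\operatorname{tr}\big(A^{\xi(y,\omega)}B(y)\big).$$

The value $\Psi(f)$ is computed exactly and then bounded from below.

*Exact value.* Fix $y$, $\omega$ and the overwritten positions. Since $\mu(\omega)$ is a matching, at most one of the $4\ell$ occurrences belonging to each $V_i$ is prescribed. By symmetry, the planted system is still proper with probability $\pi$. Given that it is proper, the pair $(y_i,y_j)$ occurs in $a_e$, for $e=\{i,j\}$, with probability

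- $1$, if $e\in\mu(\omega)$;
- $0$, if $i$ or $j$ is covered by another pair of $\mu(\omega)$;
- $\ell/q^2$, if neither $i$ nor $j$ is covered.

The conditional expectation of $h(a,y)$ is therefore

$$g(\omega)=\sum_{i=1}^Kb_i(\omega)-\frac{2\ell}{q^2}\sum_{\{i,j\}\in H}b_i(\omega)b_j(\omega).$$

When $y$ is uniform, the planted pairs are independent and uniform, so the resulting list system is uniform. Thus (14) gives $f=\pi(g-\bar\theta)$. By Proposition 3.3(i) and (iii),

$$\Psi(f)=-\pi\bar\theta.\tag{15}$$

*Lower bound.* For a matching $F$ of $H$, write $C_F(y)$ for the value of $C_F$ at the pairs $(y_i,y_j)$, $\{i,j\}\in F$. These pairs are independent and uniform, so (13) bounds $\mathbb E_y\|C_F(y)\|_2^2$. By (12),

$$f=\sum_{F,F'}\mu_F\,\mu_{F'}\ \mathbb E_y\operatorname{tr}\big(C_F(y)^\top C_{F'}(y)B(y)\big),$$

where $F$ and $F'$ range over the matchings of $H$. The terms with $|F|,|F'|\le D$ add up to

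$$\mathbb E_y\Big\|\sum_{|F|\le D}\mu_F\,C_F(y)B(y)^{1/2}\Big\|_2^2.$$

This is a sum of squares of polynomials of degree at most $3D$. Its value under $\Psi$ is nonnegative by Proposition 3.3(ii).

There are at most $2^{4K}$ other terms, and each has $|F|+|F'|>\beta K$. By Proposition 3.3(i), the Cauchy–Schwarz inequality and (13), the value of $\Psi$ on such a term has absolute value at most

$$K\,\mathbb E_y\big[\|C_F(y)\|_2\|C_{F'}(y)\|_2\big]\le K\,4^K\rho^2\tau^{\beta K/2}.$$

Together with (8) and (15), this gives

$$\bar\theta\le K\,2^{7K}\rho^2\tau^{\beta K/2}\le\rho^2\big(2^8\tau^{\beta/2}\big)^K\le\rho^2\ell^{-\beta K/10}.\qquad\square$$

*Proof of Theorem 2.1.* Put

$$\ell=\big\lceil\ell_0(n/k)^{1/4}\big\rceil,\qquad\lambda=\frac1{24576\,\ell_0^4},\qquad\gamma=\frac{\beta\lambda}{320}.$$

Let $K$ be the largest integer with $K\le\lambda k$ and $K\equiv3\pmod6$. If $k_0$ is large, then $K\ge\lambda k/2$, and $K$ is as large as Section 3 requires. Since $\ell^4\le16\ell_0^4n/k$, one has $3Kq^2=768K\ell^4\le n/2$, so (7) holds. Since $\ell^4\ge3n/k$ and $\binom nk\le(3n/k)^k$,

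$$\ell^{-\beta K/10}\le\binom nk^{-4\gamma}.\tag{16}$$

Let $Q\supseteq P$ have a formulation $(\mathcal A,\Lambda)$ of size $m$, and put $\theta(a)=\operatorname{val}(Q\cap R^+,\varphi_a)$. Proposition 3.1 gives $0\le\operatorname{cg}(Q,\varphi_a)\le\theta(a)$.

A factorization follows by the usual duality argument [9]. Append the slacks of the finitely many inequalities defining $R^+$ to $\Lambda$ as diagonal entries. Restrict the resulting matrix map to the affine hull of its feasible set. Its kernel at a relative interior point is common to all points of that hull, and removing this kernel gives a strictly feasible system. Strong duality then provides $A'(a)\succeq0$ such that, on the feasible set,

$$\varphi_a-\theta(a)-\operatorname{tr}(A'(a)\Lambda)$$

is a nonnegative combination of those slacks and the constant one.

For each $y$, fix a feasible lift $(0,x^y,w^y)$ and put $B'(y)=\Lambda(0,x^y,w^y)$. By Propositions 3.1 and 3.2, the function

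$$y\mapsto h(a,y)-\theta(a)-\operatorname{tr}(A'(a)B'(y))$$

belongs to $\mathcal L_3$. Append the generators of $\mathcal L_3$ to the diagonal of $B'(y)$, and their coefficients to the diagonal of $A'(a)$. This gives (14) with $\rho\le m+n^3\le2mn^3$. By Proposition 5.1 and (16),

$$\bar\theta\le4m^2n^6\binom nk^{-4\gamma}.$$

With $j=\lfloor\sqrt k\rfloor$, one has $\binom nk\ge\binom nj\ge n^{j/2}$. Hence $4n^6\le\binom nk^{2\gamma}$ if $k_0$ is large enough. The average closed gap is at most

$$\min\{1,\bar\theta\}\le\sqrt{\bar\theta}\le m\binom nk^{-\gamma}.\qquad\square$$

### 5.1. Application to the fixed-charge set and to matchings

The experiments of [1] use the single node fixed-charge set $Y$, in which (1) is replaced by $s+\sum_{i\in N_1}f_i\ge d$ and $0\le f_i\le cx_i$. The projection of $Y$ onto $(s,x)$ is $X$, and projection does not increase the size of a formulation. Theorem 2.1 therefore applies to relaxations of $Y$, with zero costs on the flows and with the flow constraints counted in $m$.

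The *positive semidefinite rank* of a nonnegative matrix is the least $\rho$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$, with $A_i,B_j\succeq0$ of order $\rho$. It is at most the nonnegative rank.

**Corollary 5.1.** *Let $n$ be even, let $k$ be odd with $k_0\le k\le n/2$, and let $0<\theta\le1$. Consider the matrix with entries $|\delta(U)\cap M|-\theta$, indexed by the $k$-element vertex sets $U$ and the perfect matchings $M$ of the complete graph on $n$ vertices. Its positive semidefinite rank is at least $\theta\binom nk^\gamma$.*

*Proof.* Use the parameters of the preceding proof, and regard $N_1$ as a set of vertices of the complete graph. For proper $a$, the set $V_0$, each set $V_i\setminus V_a$ and the complement of $N_1$ have even size. Extend $M_a$ to a perfect matching $M$ by matching each of these sets internally. Then $|\delta(I(y))\cap M|=h(a,y)$.

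A factorization of order $\rho$ thus gives (14) with $\theta(a)=\theta$. By Proposition 5.1 and (16), $\rho\ge\sqrt\theta\binom nk^{2\gamma}\ge\theta\binom nk^\gamma$. $\square$

## 6. Conclusion

For bipartite conflict graphs and $k_0\le k\le n/2$, the worst-case size needed to close a fraction $\theta$ of the gap for every objective is $\binom nk^{\Theta(1)}$, throughout the range $\binom nk^{-\gamma/2}\le\theta\le1$. This holds for both linear and semidefinite formulations, and the four families tested in [1] do not change it.

The bound concerns formulations fixed before the objective. For a known objective $\varphi_a$, the parity cut $\varphi_a\ge1$ is available, which suggests adding such cuts to the separation routines of [1]. The remaining families of [1] are covered only when their inequalities are counted in $m$. The constants are far from practical, so the theorem says nothing about the values $k\le6$ used in those experiments. The best exponent $\gamma$ and the behavior for small $k$ remain open.

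## References

[1] A. Agra, M. Doostmohammadi, C.C. de Souza, Valid inequalities for a single constrained 0-1 MIP set intersected with a conflict graph, Discrete Optimization 21 (2016) 42–70.

[2] T. Ando, Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$, Mathematische Zeitschrift 197 (1988) 403–409.

[3] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[4] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Inventiones Mathematicae 115 (1994) 463–482.

[5] B. Bollobás, The isoperimetric number of random regular graphs, European Journal of Combinatorics 9 (1988) 241–244.

[6] G. Braun, S. Pokutta, The matching problem has no fully polynomial size linear programming relaxation schemes, IEEE Transactions on Information Theory 61 (2015), arXiv:1403.6710.

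[7] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Mathematical Programming 153 (2015) 179–199.

[8] J. Gajarský, P. Hliněný, H.R. Tiwary, Parameterized extension complexity of independent set and related problems, Discrete Applied Mathematics 248 (2018), arXiv:1511.08841.

[9] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2013) 248–264.

[10] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoretical Computer Science 259 (2001) 613–622.

[11] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300 (2026).

[12] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, Proceedings of STOC (2015) 567–576.

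[13] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint (2026), github.com/openai/math.

[14] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).

[15] G. Pisier, Martingales with values in uniformly convex spaces, Israel Journal of Mathematics 20 (1975) 326–350.

[16] Y. Pochet, L.A. Wolsey, Production Planning by Mixed Integer Programming, Springer, New York, 2006.

[17] T. Rothvoss, The matching polytope has exponential extension complexity, Journal of the ACM 64 (2017), arXiv:1311.2369.

[18] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, Proceedings of FOCS (2008) 593–602.

[19] M. Sinha, Lower bounds for approximating the matching polytope, Proceedings of SODA (2018), arXiv:1711.10145.
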